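# Pessimism for Offline Reinforcement Learning under Model Mismatch: Sharp Rates without Rectangularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular offline reinforcement learning (RL) when the deployment environment may differ from the one that produced the data. Known guarantees under partial coverage assume a rectangular uncertainty set, and they are either quadratic in the number of states $S$ or carry a burn-in cost. We construct a single uncertainty set that allows the divergence radii at different state-action pairs to be coupled arbitrarily. Under the $\chi^2$ divergence, with radii at most $R$ and effective horizon $H$, it competes to accuracy $\epsilon$ with any deterministic policy of concentrability $C$ using $\tilde O(SCH^3(1+RH)/\epsilon^2)$ samples and no burn-in. We prove a matching lower bound for every $R$. Rectangular sets need only the clipped concentrability coefficient and are solved by value iteration. Coupled sets have the same rate under the unclipped coefficient. The construction also improves the best offline bounds for total variation and KL divergence.

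## 1 Introduction

An offline learner faces two kinds of uncertainty. Its dataset may cover only part of the state-action space, which is usually handled by pessimism [11, 12]. The environment may also change before deployment, which is usually handled by optimizing the worst case over a divergence ball [8].

Wang, Sun and Zou [1] proposed to treat both with one robust Markov decision process, by adding a count-dependent term to the radius of each ball. They stated guarantees for total variation (TV), $\chi^2$ divergence and KL divergence. Those guarantees that are linear in $S$ depend on the smallest positive sampling probability $\mu_{\min}$, so they deteriorate when the data contain a rare and irrelevant action. The optimal dependence on the horizon and the radius was left undetermined. The model also lets every transition be maximally perturbed at once, which excludes a total budget of mismatch or a limit on the number of perturbed states [9, 10]. We address these three issues.

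**Coupled mismatch at the rectangular rate.** We allow any compact set of radius profiles. The learner gives the adversary a second, statistical budget, shared among all state-action pairs. A budget of size $\tilde O(S)$ suffices, because the relevant estimation error depends on a value function only through the order in which it ranks the states. The resulting sample complexity is linear in $S$ under single-policy concentrability (Theorem 1).

**Sharper rates without burn-in.** In the setting of [1] we improve the bounds for all three divergences and remove $\mu_{\min}$ (Table 1). For $\chi^2$ we determine the minimax sample complexity up to logarithms, with or without rectangularity. A special case closes the gap between $\sqrt R$ and $R$ in the generative-model bounds of [4]. We also show that enlarging the radius cannot achieve the $\chi^2$ guarantee stated in [1].

## 2 Preliminaries

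### 2.1 Markov Decision Process (MDP)

An MDP has a state space $\mathcal S$ of size $S$, an action space $\mathcal A$ of size $A$, rewards $r(s,a)\in[0,1]$, a discount factor $\gamma\in[0,1)$ and an initial distribution $\rho$. Put $H=1/(1-\gamma)$. Policies are stationary and may be randomized.

For a kernel $Q=(Q_{sa})$, let $V_Q^\pi$ be the value function of $\pi$, and let
$$d_Q^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s,a_t=a\mid s_0\sim\rho,\pi,Q).$$
We write $qV=\sum_xq(x)V(x)$, $V(\rho)=\rho V$ and $\operatorname{span}V=\max V-\min V$.

### 2.2 Distributionally Robust MDP

The divergence $D$ is either TV, $D(q,p)=\frac12\|q-p\|_1$, or an $f$-divergence $D(q,p)=\sum_xp(x)f(q(x)/p(x))$. In the second case $f:[0,\infty)\to\mathbb R$ is continuous and convex, $f(1)=0$, $f(t)/t\to\infty$, and $D(q,p)=\infty$ unless $q\ll p$. The choices $f(t)=(t-1)^2$ and $f(t)=t\log t$ give $\chi^2$ and KL. Let $U(p,b)=\{q:D(q,p)\le b\}$.

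Fix a nonempty compact set $\mathcal B\subseteq[0,R]^{\mathcal S\times\mathcal A}$ of *radius profiles*, with $R\le1$ for TV. For a nominal kernel $P$, define
$$\mathcal P=\bigcup_{b\in\mathcal B}\ \prod_{s,a}U(P_{sa},b_{sa}),\qquad J(\pi)=\min_{Q\in\mathcal P}V_Q^\pi(\rho).\tag{1}$$
We distinguish three nested cases.

- **Uniform:** $\mathcal B$ contains only the constant profile $R$. This is the model of [1].
- **Rectangular:** $\mathcal B=\prod_s\mathcal B_s$ with $\mathcal B_s\subseteq[0,R]^{\mathcal A}$. These sets are $s$-rectangular [9].
- **Coupled:** $\mathcal B$ is arbitrary. Examples are $\{b\ge0:\sum_{s,a}b_{sa}\le R\}$ and the profiles that are nonzero on at most $k$ states.

Since $D$ is lower semicontinuous, the uncertainty sets in this paper are compact and the extrema over them are attained.

## 3 Problem Formulation

The learner knows $\gamma,\rho,D$ and $\mathcal B$. It receives $N$ independent tuples $(s,a,r(s,a),s')$, where $(s,a)\sim\mu$ and $s'\sim P_{sa}$. Both $\mu$ and $P$ are unknown. The goal is a policy $\tilde\pi$ with $J(\pi^*)-J(\tilde\pi)\le\epsilon$, where $\pi^*$ is any comparator, for example an optimal robust policy.

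**Assumption 1.** *With the convention $0/0=0$, the following coefficients are finite:*
$$C=\sup_{Q\in\mathcal P}\max_{s,a}\frac{\min\{d_Q^{\pi^*}(s,a),1/S\}}{\mu(s,a)},\qquad \bar C=\sup_{Q\in\mathcal P}\max_{s,a}\frac{d_Q^{\pi^*}(s,a)}{\mu(s,a)}.$$

Here $C$ is the clipped coefficient of [1, 2], and $\bar C$ is the robust version of the single-policy coefficient of [11]. They satisfy $C\le\bar C\le SC$.

Let $M$ be the number of pairs with $\pi^*(a|s)>0$. Then $S\le M\le SA$, and $M=S$ when $\pi^*$ is deterministic. In the uniform case a deterministic optimal policy always exists [8]. The learner does not know $C$, $\bar C$ or $M$.

The learner may also be given a lower bound $p_0$ on the smallest nonzero entry $P_{\min}$ of $P$. The value $p_0=0$ assumes nothing, and we use it for TV and $\chi^2$.

## 4 Framework Design and Main Results

Let $n_{sa}$ be the number of samples at $(s,a)$, and let $\hat P_{sa}$ be their empirical next-state distribution (uniform if $n_{sa}=0$). Set $\hat r(s,a)=r(s,a)\mathbf 1\{n_{sa}>0\}$. For $\delta\in(0,1)$ and $y\ge0$, define
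$$\iota=\log\frac{12S^2AHN}{\delta},\qquad \theta_{sa}(y)=\min\Big\{2,\sqrt{\frac{\iota+y}{n_{sa}}}\Big\},$$
where $\theta_{sa}(y)=2$ if $n_{sa}=0$.

We measure probabilities on the variance-stabilizing scale $\angle u=\arcsin\sqrt u$, and put
$$g_\theta(u)=\max\{v\in[0,1]:\angle v\le\angle u+\theta\}.$$
Let $T_{sa}=\operatorname{supp}\hat P_{sa}$ if $n_{sa}p_0\ge\iota$, and $T_{sa}=\mathcal S$ otherwise. We keep each radius and let the center of the ball move:
$$\mathcal C_{sa}(y)=\big\{p\in\Delta(T_{sa}):\ p(E)\le g_{\theta_{sa}(y)}(\hat P_{sa}(E))\ \text{ for all }E\subseteq\mathcal S\big\},$$
$$\tilde U_{sa}(b,y)=\bigcup_{p\in\mathcal C_{sa}(y)}U(p,b),\qquad \tilde\sigma_{sa}^{b,y}(V)=\min_{q\in\tilde U_{sa}(b,y)}qV.$$
For a statistical budget $Y\ge0$, the learner's uncertainty set is
$$\tilde{\mathcal P}_Y=\bigcup_{b\in\mathcal B}\ \bigcup_{y\ge0,\ \sum y_{sa}\le Y}\ \prod_{s,a}\tilde U_{sa}(b_{sa},y_{sa}).\tag{2}$$

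---

**Algorithm 1** Pessimism with a shared statistical budget

*Coupled case.* Set $Y=2S\iota$. Output a maximizer $\tilde\pi$ of $\tilde J(\pi)=\min_{Q\in\tilde{\mathcal P}_Y}\hat V_Q^\pi(\rho)$, where $\hat V$ is computed with the reward $\hat r$.

*Rectangular case.* Set $Y=0$. Compute the fixed point $\tilde V\in[0,H]^{\mathcal S}$ of the $\gamma$-contraction
$$(\tilde{\mathcal T}V)(s)=\max_{\lambda\in\Delta(\mathcal A)}\min_{b\in\mathcal B_s}\sum_a\lambda(a)\big[\hat r(s,a)+\gamma\tilde\sigma_{sa}^{b_a,0}(V)\big].$$
Output a policy $\tilde\pi$ that attains the maxima at $V=\tilde V$.

---

By Lemma 5, $\tilde\sigma_{sa}^{b,y}(V)$ is an ordinary robust backup of radius $b$. Its center is found by sorting $V$ and applying $g_\theta$ to the empirical distribution function. In the rectangular case, pessimism therefore adds only one sort per sweep and $O(S)$ operations per pair.

The divergence enters the analysis through a condition on Bernoulli distributions.

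**Definition 1.** For an $f$-divergence, constants $L\ge1$ and $\Lambda\ge0$ are *admissible* if
$$w\sqrt{\frac{1-u}{u}}\le\sqrt{Lw(1-w)}+\sqrt\Lambda\tag{3}$$
whenever $0<u\le w\le1$, $u\ge p_0$ and $D(\mathrm{Ber}(w),\mathrm{Ber}(u))\le R$. For TV, we call $(L,\Lambda)=(1,R)$ admissible.

**Theorem 1.** *Let $(L,\Lambda)$ be admissible and let $W=H$. In the rectangular case, $W$ may instead be any number in $[1,H]$ that bounds $\operatorname{span}\tilde V$. Define*
$$K(\pi,Q)=\begin{cases}\displaystyle\sum_{s,a}\frac{d_Q^\pi(s,a)}{\mu(s,a)}&\text{(rectangular)},\\[3mm] \displaystyle\sum_{s,a}\frac{d_Q^\pi(s,a)}{\mu(s,a)}+S\max_{s,a}\frac{d_Q^\pi(s,a)}{\mu(s,a)}&\text{(coupled)}.\end{cases}$$
*There is a universal constant $c$ such that, for every $N\ge1$, the following holds with probability at least $1-\delta$. For every policy $\pi$ there is $Q\in\mathcal P$ with*
$$V_Q^\pi(\rho)-J(\tilde\pi)\le c\,\iota H\sqrt{\frac{W(L+\Lambda W)\,K(\pi,Q)}{N}}.\tag{4}$$
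*In particular, with $C^*=C$ in the rectangular case and $C^*=\bar C$ in the coupled case,*
$$J(\pi^*)-J(\tilde\pi)\le c\,\iota H\sqrt{\frac{2MC^*\,W(L+\Lambda W)}{N}}.\tag{5}$$

In the rest of this section, "suffice" means that Algorithm 1 achieves $J(\pi^*)-J(\tilde\pi)\le\epsilon$ with probability at least $1-\delta$. The bounds hold for all $\epsilon\in(0,H]$, and $\tilde O$ hides only constants and logarithms.

### 4.1 Total Variation (TV)

**Theorem 2.** *For TV, $\tilde O\big(MC^*H^3(1+RH)/\epsilon^2\big)$ samples suffice. In the uniform case it suffices to take*
$$N=\tilde O\Big(\frac{MCH^2\min\{H,1/R\}}{\epsilon^2}\Big).$$

**Remark 1.** With $M=S$, the second bound removes the term $H^3/(\mu_{\min}\epsilon^2)$ from Theorem 2 of [1]. It gains a further factor $RH$ when $R>1/H$. It equals the generative-model minimax rate of [4] with $SA$ replaced by $SC$.

### 4.2 $\chi^2$ Divergence

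A $\chi^2$ ball of finite radius cannot reach a state outside the support of its center. A larger radius therefore gives no protection against a transition that was never observed.

**Proposition 1.** *Consider the uniform $\chi^2$ model with $S=A=2$, $\gamma=1/2$ and $R=1$. For every $N\ge64$ there is an instance with $C=1$ and $\mu_{\min}=N^{-1/3}$ that has the following property. Robust value iteration with balls centered at $\hat P$, of any finite radii at the observed pairs, has suboptimality at least $N^{-1/3}/4$ with probability at least $1/2$.*

For large $N$, these instances meet the burn-in condition $N\ge\tilde O(S/(C\mu_{\min}^2))$ in Theorem 3 of [1]. The $\tilde O(N^{-1/2})$ conclusion of that theorem therefore does not hold as stated. Moving the center gives a valid and stronger bound.

**Theorem 3.** *For the $\chi^2$ divergence and every $R\ge0$, it suffices to take*
$$N=\tilde O\Big(\frac{MC^*H^3(1+RH)}{\epsilon^2}\Big).$$

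**Theorem 4.** *Let $\gamma\ge1/2$, $S\ge2$, $C_0\ge3$ and $0<\epsilon\le H/2304$. Consider either of the following $\chi^2$ models:*

*(a) $A=2$, any $R\ge0$, and the uniform profile;*

*(b) $A$ divisible by $4$, $RH\ge1$, and a suitable rectangular $\mathcal B$.*

*There is a universal $c_1>0$ such that, if $N\le c_1SAC_0H^3(1+RH)/\epsilon^2$, every algorithm has suboptimality greater than $\epsilon$ with probability at least $1/8$ on some instance. That instance has an optimal policy with $C\le\bar C\le C_0$.*

**Remark 2.** By part (a), Theorem 3 is minimax optimal up to logarithms for deterministic comparators, at every radius. By part (b), the factor $M\asymp SA$ is needed for randomized comparators when $RH\ge1$. The hard instances are rectangular, so under $\bar C$, coupling costs at most logarithmic factors.

**Remark 3.** With a generative model one can take $\mu$ uniform, which gives $K=SA$ in the rectangular case. The resulting bound is $\tilde O(SAH^3(1+RH)/\epsilon^2)$. It matches the lower bound of [4], whose upper bound has $\max\{\sqrt R,R\}$ in place of $R$.

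### 4.3 KL Divergence

**Theorem 5.** *For the KL divergence and $0<p_0\le P_{\min}$, it suffices to take*
$$N=\tilde O\Big(\frac{MC^*H^3\,\Gamma}{\epsilon^2}\Big),\qquad \Gamma=\min\Big\{1+\frac R{p_0}+(e^R-1)H,\ \frac H{p_0}\Big\}.$$
*If no lower bound on $P_{\min}$ is known, one may set $T_{sa}=\operatorname{supp}\hat P_{sa}$ at every observed pair. The conclusion then holds with $p_0=P_{\min}$, provided also that $N\ge8\iota/(\mu_{\min}P_{\min})$.*

**Remark 4.** The last condition is the burn-in of [1], up to logarithms. For $R\le1$ and $p_0=P_{\min}$, the leading terms in [1, 2] are larger than ours by a factor of order at least $R^{-2}\min\{H,1/P_{\min}\}$.

## 5 Related Works

### 5.1 Comparison with prior art

| | TV | $\chi^2$ | KL |
|---|---|---|---|
| [2], uniform | – | – | $\dfrac{SCH^4}{R^2P_{\min}}$ † |
| [1], uniform | $\min\{S^2CH^4,\ (SC+\mu_{\min}^{-1})H^3\}$ | $SC(1+R)H^4$ † ‡ | $\dfrac{SCH^4}{R^2P_{\min}}$ † |
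| This paper, uniform | $SCH^2\min\{H,1/R\}$ | $SCH^3(1+RH)$ | $SCH^3\Gamma$ |
| This paper, coupled | $S\bar CH^3(1+RH)$ | $S\bar CH^3(1+RH)$ | $S\bar CH^3\Gamma$ |

Table 1: Sample complexity times $\epsilon^2$ for a deterministic comparator, omitting logarithms. The dependence on $R$ for [1] is taken from its appendix. † There is also a burn-in that depends on $\mu_{\min}$. ‡ As stated there; see Proposition 1.

**Offline data.** Taking a worst case over plausible centers and then over a ball is the double pessimism principle of Blanchet, Lu, Zhang and Zhong [3], and (2) is an instance of it. Their tabular confidence region contains the whole nominal kernel, which leads to bounds quadratic in $S$. Our sets $\mathcal C_{sa}(y)$ need not contain $P_{sa}$. They only need to contain a distribution that is at least as unfavorable along one order of the states. For finite-horizon offline games with TV uncertainty, [7] obtains a bound linear in $S$ with a burn-in cost.

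**Generative models.** The sharpest bounds we know for uniform radii are those of [4] for TV and $\chi^2$, and of [5] for KL. For $R<1$, the bound of [5] is $SAH^3/\epsilon^2$ times
$$1+\min\{e^{R/P_{\min}},\sqrt R/P_{\min}\}+\sqrt R\,H.$$
With uniform $\mu$, our factor is $O(1+R/P_{\min}+RH)$. For $s$-rectangular KL and $\chi^2$ sets, [6] proves $\tilde O(SAH^4/(P_{\min}\epsilon^2))$. Theorem 1 recovers this from the constants $(L,\Lambda)=(1,1/P_{\min})$.

### 5.2 Other related works

**Offline RL without mismatch.** We use the leave-one-out argument of [13] and the total-variance argument of [14], in forms close to those of [12]. The span bound for TV is from [4]. Controlling the robust error by a variance under the perturbed kernel also appears in [4, 5]. Using one global constraint in place of separate penalties follows the idea of Bellman-consistent pessimism [15].

**Confidence bounds for risk measures.** Shifting an empirical distribution function to bound a risk measure is used in [16, 17], and variance-adaptive bands appear in [18]. Lemma 4 is a finite version of the rearrangement argument behind Kusuoka's representation [19]. Lemma 5 uses the greedy argument for submodular functions [20].

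## 6 Conclusion and Discussions

A shared statistical budget gives offline robust RL a sample complexity linear in $S$ for any coupling of the divergence radii. For $\chi^2$ the rate is minimax optimal up to logarithms. For rectangular sets the shared budget can be zero, and the method reduces to robust value iteration with shifted centers.

**Limitations.** The coupled guarantee is statistical. Planning with nonrectangular sets is hard in general [9], and we give no efficient algorithm for that case. It also concerns stationary policies and uses $\bar C$, which can exceed $C$ by a factor $S$. We prove lower bounds only for $\chi^2$.

## A Proof of Theorem 1

The *order* of a vector $V$ lists the states as $s_1,\dots,s_S$ by increasing value, with ties broken by index. Put $E_j=\{s_1,\dots,s_j\}$ and $E_0=\emptyset$. Summation by parts gives, for distributions $q$ and $q'$,
$$qV-q'V=\sum_{j<S}\big(V(s_{j+1})-V(s_j)\big)\big(q'(E_j)-q(E_j)\big).\tag{6}$$
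Define
$$\zeta_{sa}(V)=\max_j\big|\angle\hat P_{sa}(E_j)-\angle P_{sa}(E_j)\big|,\qquad Z_{sa}(V)=\big(n_{sa}\zeta_{sa}(V)^2-\iota\big)_+.$$
Both quantities depend only on the order of $V$. Since $\zeta_{sa}<2$,
$$\zeta_{sa}(V)\le\theta_{sa}(Z_{sa}(V)).\tag{7}$$
We also use the error term
$$e_W(\eta,q,V)=9\Big[\eta\sqrt{L\iota\operatorname{Var}_q(V)}+W\big(\eta\sqrt\Lambda+L\eta^2\big)\Big].$$

*Proof of Theorem 1.* Since $K\ge1$, the bound is trivial for $N<\iota$, so assume $N\ge\iota$. We work on the event of Lemma 3. On this event,
$$\theta_{sa}(y)^2\le\frac{32(\iota+y)}{N\mu(s,a)}.\tag{8}$$
Indeed, if $N\mu(s,a)<8\iota$ the right side exceeds $4$, and otherwise $n_{sa}\ge N\mu(s,a)/2$.

**Coupled case, pessimism.** Take $Q\in\mathcal P$ with profile $b$, and let $V=V_Q^{\tilde\pi}$. Set $y_{sa}=Z_{sa}(V)$, so that $\sum y_{sa}\le Y$ by Lemma 3(c). By (7) and Lemma 5, there are $\tilde Q_{sa}\in\tilde U_{sa}(b_{sa},y_{sa})$ with $\tilde Q_{sa}V\le Q_{sa}V$. Then $\tilde Q\in\tilde{\mathcal P}_Y$.

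Since $\hat r\le r$, monotonicity of the Bellman operator gives $\hat V_{\tilde Q}^{\tilde\pi}\le V$. As $Q$ was arbitrary, $\tilde J(\tilde\pi)\le J(\tilde\pi)$.

**Coupled case, accuracy.** Given $\pi$, let $\tilde Q$ attain $\tilde J(\pi)$, with profiles $b$ and $y$. Put
$$V=\hat V^\pi_{\tilde Q},\qquad y'_{sa}=Z_{sa}(V),\qquad \eta_{sa}=\theta_{sa}(y_{sa})+\theta_{sa}(y'_{sa}).$$
By (7), Lemma 1 applies at each pair and produces $Q_{sa}\in U(P_{sa},b_{sa})$. The profile $b$ is unchanged, so $Q\in\mathcal P$ for any coupling.

Averaging (9) over $a\sim\pi(\cdot|s)$ verifies the hypothesis of Lemma 2. Both $y$ and $y'$ sum to at most $2S\iota$, so (8) gives
$$\tau=\sum_{s,a}d_Q^\pi(s,a)\eta_{sa}^2\le\frac{64}N\sum_{s,a}\frac{d_Q^\pi(s,a)}{\mu(s,a)}(2\iota+y_{sa}+y'_{sa})\le\frac{256\,\iota K(\pi,Q)}N.$$
Since $V(\rho)=\tilde J(\pi)\le\tilde J(\tilde\pi)\le J(\tilde\pi)$, Lemma 2 proves (4).

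**Rectangular case, leaving one state out.** For $u\in[0,H]$, let $V^{s,u}$ be the fixed point of the operator that returns $u$ at $s$ and agrees with $\tilde{\mathcal T}$ elsewhere. By contraction,
$$V^{s,\tilde V(s)}=\tilde V,\qquad \|V^{s,u}-V^{s,u'}\|_\infty\le|u-u'|.$$
Given the counts, $V^{s,u}$ is independent of the next states sampled at $s$.

The interval $[0,H]$ contains at most $2HN$ multiples of $1/N$. By (12) with $t=0$, we have $Z_{sa}(V^{s,u})=0$ for all $s$, $a$ and all these $u$, except with probability
$$SA\cdot2HN\cdot2Se^{-\iota}=\delta/3.$$
On this further event, each state $s$ has a vector $V^s$ with $\|V^s-\tilde V\|_\infty\le1/N$ and $\zeta_{sa}(V^s)\le\theta_{sa}(0)$ for all $a$.

**Rectangular case, pessimism.** Take $Q\in\mathcal P$ with profile $b$. Lemma 5, applied to $V^s$, gives $\tilde\sigma_{sa}^{b_{sa},0}(\tilde V)\le Q_{sa}\tilde V+2/N$. Hence
$$\tilde V(s)\le\sum_a\tilde\pi(a|s)\big[r(s,a)+\gamma Q_{sa}\tilde V\big]+2/N.$$
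Iterating and minimizing over $Q$ yields $\tilde V(\rho)\le J(\tilde\pi)+2H/N$.

**Rectangular case, accuracy.** Given $\pi$, the equation $\tilde V=\tilde{\mathcal T}\tilde V$ provides $b_s\in\mathcal B_s$ and $\tilde Q_{sa}\in\tilde U_{sa}(b_{sa},0)$ with
$$\tilde V(s)\ge\sum_a\pi(a|s)\big[\hat r(s,a)+\gamma\tilde Q_{sa}\tilde V\big].$$
Apply Lemma 1 to $V^s$, whose span is at most $3W$, with $\eta_{sa}=2\theta_{sa}(0)\ge2\sqrt{\iota/N}$. The resulting kernel $Q$ lies in $\mathcal P$, because $\mathcal B$ is a product.

Replacing $V^s$ by $\tilde V$ changes each mean and standard deviation by at most $1/N$. Thus
$$r(s,a)+\gamma Q_{sa}\tilde V\le\hat r(s,a)+\gamma\tilde Q_{sa}\tilde V+3e_W(\eta_{sa},Q_{sa},\tilde V)+\frac{2+9\eta_{sa}\sqrt{L\iota}}N.$$
The last term is at most $10L\eta_{sa}^2\le2e_W(\eta_{sa},Q_{sa},\tilde V)$. So Lemma 2 applies to $\tilde V$, and $\tau\le128\iota K(\pi,Q)/N$ by (8). Absorbing $2H/N$ into the constant proves (4).

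**From (4) to (5).** We have $J(\pi^*)\le V_Q^{\pi^*}(\rho)$, and $d=d_Q^{\pi^*}$ is supported on at most $M$ pairs. In the coupled case, $K\le(M+S)\bar C$. In the rectangular case, Assumption 1 gives $d/\mu\le C(1+Sd)$, so $K\le(M+S)C$. Finally, $S\le M$. ∎

**Lemma 1 (transfer at the same radius).** *Fix $(s,a)$, $b\le R$ and $y\ge0$. Let $\operatorname{span}V\le W$ with $W\ge1$, and let $\eta\ge\theta_{sa}(y)+\zeta_{sa}(V)$. For every $q'\in\tilde U_{sa}(b,y)$ there is $q\in U(P_{sa},b)$ such that*
$$r(s,a)+\gamma qV\le\hat r(s,a)+\gamma q'V+e_W(\eta,q,V).\tag{9}$$

*Proof.* Choose $p'\in\mathcal C_{sa}(y)$ with $D(q',p')\le b$, and take $\Psi$ from Lemma 4. Define $q$ by $q(E_j)=\Psi(P_{sa}(E_j))$ along the order of $V$. Then $q\in U(P_{sa},b)$.

Fix $j$, and write $u=P_{sa}(E_j)$, $u'=p'(E_j)$ and $w=\Psi(u)$. We have $\angle u'\le\angle u+\eta$ and $q'(E_j)\le\Psi(u')$. We claim that
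$$\Delta:=\Psi(u')-\Psi(u)\le4\eta\big(\sqrt{Lw(1-w)}+\sqrt\Lambda\big)+4L\eta^2.\tag{10}$$
We may assume $u'>u$.

*Case 1: $D$ is TV, or $u\ge p_0$.* For almost every $t\in(u,u')$,
$$\Psi'(t)\sqrt{t(1-t)}\le\sqrt{L\Psi(t)(1-\Psi(t))}+\sqrt\Lambda.\tag{11}$$
For an $f$-divergence, concavity gives $\Psi'(t)\le\Psi(t)/t$, and (11) follows from (3) and Lemma 4(b). For TV, it follows from $\Psi'\le1$ and $t(1-t)\le\Psi(t)(1-\Psi(t))+R$.

On $(u,u')$ we have $\Psi(1-\Psi)\le w(1-w)+\Delta$. Also $\int_u^{u'}dt/\sqrt{t(1-t)}=2(\angle u'-\angle u)\le2\eta$. Integrating $\Psi'$ therefore gives
$$\Delta\le2\eta\big(\sqrt{Lw(1-w)}+\sqrt{L\Delta}+\sqrt\Lambda\big).$$
Since $2\eta\sqrt{L\Delta}\le\Delta/2+2L\eta^2$, the claim follows.

*Case 2: $D$ is an $f$-divergence and $u<p_0$.* Then $u=0$ and $0<u'\le\eta^2$. So $p'$ puts mass outside $\operatorname{supp}P_{sa}$. This forces $n_{sa}p_0<\iota$, and hence $p_0\le\eta^2$.

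If $\eta^2\ge1/4$, then (10) is trivial. Otherwise apply (3) at the point $\eta^2$, with $z=\Psi(\eta^2)\ge\Delta$. This gives $z\le2\eta(\sqrt{Lz}+\sqrt\Lambda)$, so $z\le4\eta\sqrt\Lambda+4L\eta^2$. This proves (10).

Next let $F(t)=q(V\le t)$ and $m=qV$. We have
$$\operatorname{Var}_q(V)=\int_{t<m}2(m-t)F\,dt+\int_{t>m}2(t-m)(1-F)\,dt\ge\int2|t-m|F(1-F)\,dt.$$
The function $F(1-F)$ is at most $1/4$ and vanishes for $|t-m|>W$. Splitting at $|t-m|=W/N$ and applying Cauchy–Schwarz on the outer part,
$$\int\sqrt{F(1-F)}\,dt\le\frac WN+\sqrt{\log N\cdot\operatorname{Var}_q(V)}.$$
Combine this with (6) and (10), using $\log N\le\iota$ and $1/N\le\eta$:
$$qV-q'V\le4\eta\sqrt{L\iota\operatorname{Var}_q(V)}+W\big(4\eta\sqrt\Lambda+8L\eta^2\big).$$
Finally, $r(s,a)-\hat r(s,a)\le\mathbf 1\{n_{sa}=0\}\le\eta^2$. ∎

**Lemma 2 (error propagation).** *Let $V\in[0,H]^{\mathcal S}$ with $\operatorname{span}V\le W\le H$. Put $\xi(s)=5\sum_a\pi(a|s)e_W(\eta_{sa},Q_{sa},V)$, and suppose that for every $s$,*
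$$\sum_a\pi(a|s)\big[r(s,a)+\gamma Q_{sa}V\big]\le V(s)+\xi(s).$$
*Then, with $\tau=\sum_{s,a}d_Q^\pi(s,a)\eta_{sa}^2$ and a universal constant $c'$,*
$$V_Q^\pi(\rho)-V(\rho)\le c'H\sqrt{\iota\tau W(L+\Lambda W)}.$$

*Proof.* Let $d$ be the state occupancy, $Q^\pi$ the state transition matrix, and $\mathcal E=\langle d,\xi\rangle$. Iterating the hypothesis gives $V_Q^\pi(\rho)-V(\rho)\le H\mathcal E$.

The flow equation $d=(1-\gamma)\rho+\gamma\,dQ^\pi$ implies $|\langle d,h-Q^\pi h\rangle|\le\operatorname{span}(h)/H$ for every $h$. Put $\bar V=V-\min V\in[0,W]^{\mathcal S}$. The hypothesis gives $Q^\pi\bar V-\bar V\le1+\xi$, so
$$\bar V^2-(Q^\pi\bar V)^2\le2W(\bar V-Q^\pi\bar V+1+\xi).$$
By the law of total variance over the action,
$$\sum_{s,a}d_Q^\pi(s,a)\operatorname{Var}_{Q_{sa}}(V)\le\langle d,Q^\pi\bar V^2-\bar V^2\rangle+\langle d,\bar V^2-(Q^\pi\bar V)^2\rangle\le W(5+2\mathcal E).$$
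Cauchy–Schwarz now yields
$$\mathcal E\le45\Big[\sqrt{L\iota\tau W(5+2\mathcal E)}+W\sqrt{\Lambda\tau}+WL\tau\Big].$$
With $x^2=\iota\tau W(L+\Lambda W)$, it follows that $\mathcal E=O(x+x^2)$. This proves the lemma for $x\le1$. For $x>1$, use $V_Q^\pi(\rho)-V(\rho)\le H$. ∎

## B Proofs of Section 4.1

*Proof of Theorem 2.* The first bound is (5) with $(L,\Lambda,W)=(1,R,H)$.

In the uniform case, the adversary may mix any center with weight $R$ on a minimizer of $\tilde V$. Hence
$$\max\tilde V\le1+\gamma R\min\tilde V+\gamma(1-R)\max\tilde V.$$
Since $\min\tilde V\ge0$, this gives $\operatorname{span}\tilde V\le1+\gamma(1-R)\operatorname{span}\tilde V$. We may therefore take $W=(1-\gamma+\gamma R)^{-1}\le\min\{H,1/R\}$. For this choice $L+\Lambda W\le2$. ∎

## C Proofs of Section 4.2

If an event has nominal probability $x$, its largest probability in a $\chi^2$ ball of radius $R$ is $\min\{1,\psi(x)\}$, where
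$$\psi(x)=x+\sqrt{Rx(1-x)}.$$

*Proof of Proposition 1.* Let $x=N^{-2/3}/4$. The process starts in state $1$, and state $\bot$ is absorbing with reward $0$. State $1$ has two actions:

- Action $a$ has reward $1-\sqrt x/4$ and always stays.
- Action $a'$ has reward $1$ and moves to $\bot$ with probability $x$.

Their robust values are $2-\sqrt x/2$ and $2/(1+\psi(x))$. Since $\psi(x)\ge\sqrt x$, the second is at most $2-\sqrt x$. So $a$ is optimal.

Set $\mu(1,a)=1/2$ and $\mu(1,a')=N^{-1/3}$, and put the remaining mass on one action at $\bot$. Then $C=1$ and $\mu_{\min}=N^{-1/3}$.

The expected number of observed moves from $1$ to $\bot$ is $1/4$, and $a'$ is unobserved with probability at most $e^{-16}$. So with probability at least $1/2$, action $a'$ is observed and $\hat P_{1a'}$ is the point mass at $1$. Every finite-radius ball around this point mass is a singleton. The algorithm then assigns $a'$ the value $2$, selects it, and loses at least $\sqrt x/2=N^{-1/3}/4$. ∎

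*Proof of Theorem 3.* Let $u$ and $w$ be as in Definition 1, and put $v=u(1-u)$. From $w-u\le\sqrt{Rv}$ we get
$$w\sqrt{(1-u)/u}\le\sqrt v+\sqrt R,\qquad v\le w(1-w)+\sqrt{Rv}.$$
The second inequality implies $\sqrt v\le\sqrt{w(1-w)}+\sqrt R$. Hence $(L,\Lambda)=(1,4R)$ is admissible with $p_0=0$, and (5) applies. ∎

*Proof of Theorem 4.* **Step 1: the instances.** Put $m=S-1$, $k=A/2$ and
$$\xi=\frac{2304\,\epsilon}{H}\le1,\qquad x_0=\frac1{16H(1+RH)},\qquad x_1=(1+\xi)x_0.$$
States $1,\dots,m$ have reward $1$, and $\rho$ is uniform on them. State $\bot$ is absorbing with reward $0$.

At each state $s\le m$, the actions are split into $k$ groups of two. Each group has a good action, which exits to $\bot$ with probability $x_0$, and a bad action, which exits with probability $x_1$. Otherwise the state does not change. The instances differ only in which action of each group is good.

In (b), a profile in $\mathcal B_s$ gives radius $R$ to both actions in some $k/2$ groups, and radius $0$ to all other actions.

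Let $\mu$ give mass $\nu=1/(mkC_0)$ to each of these $2mk$ pairs. Put the remaining mass, $1-2/C_0\ge1/C_0$, on one action at $\bot$. Let $\pi^*$ use that action at $\bot$ and be uniform over the good actions elsewhere. A $\chi^2$ ball cannot enlarge a support, so each state $s\le m$ has occupancy at most $1/m$. Hence $\bar C\le C_0$.

**Step 2: the loss of a policy.** The robust value at $s\le m$ is $1/(1-\gamma+\gamma z)$, where $z$ is the worst-case exit probability under the policy. We always have $z\le\psi(x_1)\le1/(2H)$. In this range, the derivative of the value in $z$ is at most $-2H^2/9$.

On $[x_0,2x_0]$ we have $\psi'\ge1+\frac14\sqrt{R/x_0}$. Therefore
$$\psi(x_1)-\psi(x_0)\ge\frac{\xi}{16H}\Big(\frac1{1+RH}+\sqrt{\frac{RH}{1+RH}}\Big)\ge\frac\xi{16H}=:\Delta.$$

Fix a policy $\pi$ and a state $s$. Let $\lambda_j$ be the probability of group $j$, and let $\beta_{sj}$ be the conditional probability of its bad action ($1/2$ if $\lambda_j=0$). Put $\beta_s=k^{-1}\sum_j\beta_{sj}$. We claim that $z$ exceeds its value under $\pi^*$ by at least $\Delta\beta_s/4$. In (a) this is immediate.

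In (b), let $G=\psi(x_0)-x_0$. Since $RH\ge1$, we have $G\ge1/(16H)\ge\Delta$. Under $\pi^*$, $z=x_0+G/2$. Under $\pi$, perturbing a set $I$ of $k/2$ groups gives
$$z\ge x_0+\sum_{j\in I}\lambda_j(G+\Delta\beta_{sj}).$$
Let $t=\frac12\sum_j|\lambda_j-1/k|$, and consider two choices of $I$.

- The heaviest $k/2$ groups have total weight at least $(1+t)/2$. Indeed, at least half of the numbers $\lambda_j-1/k$ share a weak sign, and the $k/2$ most extreme of those have absolute sum at least $t/2$. This choice gives an excess of at least $\Delta t/2$.
- A uniformly random $I$ gives an expected excess of at least $\frac\Delta2\sum_j\lambda_j\beta_{sj}\ge\Delta(\beta_s-t)/2$.

Averaging the two bounds proves the claim. Thus $\pi^*$ is optimal, and with $\beta=m^{-1}\sum_s\beta_s$,
$$J(\pi^*)-J(\pi)\ge\frac{2H^2}9\cdot\frac{\Delta\beta}4=8\epsilon\beta.$$

**Step 3: testing.** We use Assouad's argument. Swapping the two actions of one group changes the law of the dataset by KL divergence at most
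$$N\nu\cdot\frac{2(x_1-x_0)^2}{x_0(1-x_0)}\le3N\nu\xi^2x_0.$$
For a small enough $c_1$ this is at most $1/2$, so the TV distance is at most $1/2$ by Pinsker's inequality.

Under the uniform prior on instances, it follows that $\mathbb E\beta_{sj}\ge1/4$ for all $s$ and $j$. Some instance therefore has $\mathbb E\beta\ge1/4$. Since $\beta\le1$, on that instance $\mathbb P(\beta>1/8)\ge1/8$. ∎

## D Proofs of Section 4.3

*Proof of Theorem 5.* The constants $(1,1/p_0)$ are admissible for every $f$-divergence. We show that $L=10(1+R/p_0)$ and $\Lambda=35(e^R-1)$ are admissible for KL.

Let $u<1$ and $w$ be as in Definition 1. The binary KL divergence satisfies
$$R\ge\mathrm{kl}(w\|u)=\int_u^w\frac{w-t}{t(1-t)}\,dt\ge\frac{(w-u)^2}{2\min\{w,1-u\}}.$$
Using $\sqrt{2Rx}\le x/2+R$, we obtain $w\le2u+2R$ and $1-u\le2(1-w)+2R$.

Suppose first that $1-u\le(4+R)(1-w)$. Then
$$\frac{w^2(1-u)}u\le(4+R)\min\Big\{2+\frac{2R}{p_0},\frac1{p_0}\Big\}\,w(1-w)\le Lw(1-w).$$
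Here we use the first entry of the minimum when $R\le1$, and the second when $R>1$.

Otherwise, $1-u\le4R$ and $w>(3+R)/(4+R)$. From $R\ge w\log(1/u)-\log2$ we get $1/u\le2e^{R+1}$. Hence
$$\frac{w^2(1-u)}u\le8e^{R+1}\min\{R,1\}\le\Lambda.$$
This verifies (3), and (5) gives the bound.

For the last assertion, suppose $N\mu_{\min}\ge8\iota/P_{\min}$. By Lemma 3(a), every observed pair has $n_{sa}P_{\min}\ge\iota$. On that event the modified algorithm coincides with Algorithm 1 run with $p_0=P_{\min}$. ∎

## E Auxiliary Lemmas

**Lemma 3 (concentration).** *Conditionally on the counts, for a fixed $V$ and $t\ge0$,*
$$\mathbb P(Z_{sa}(V)>t)\le2Se^{-\iota-t}.\tag{12}$$
*Moreover, with probability at least $1-\delta/2$, all of the following hold:*

*(a) $n_{sa}\ge N\mu(s,a)/2$ whenever $N\mu(s,a)\ge8\iota$;*

*(b) $\operatorname{supp}P_{sa}\subseteq T_{sa}$ for all $(s,a)$;*

*(c) $\sum_{s,a}Z_{sa}(V)\le2S\iota$ for all $V\in\mathbb R^{\mathcal S}$.*

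*Proof.* By Jensen's inequality,
$$\mathrm{kl}(v\|u)\ge-2\log\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big)=-2\log\cos(\angle v-\angle u)\ge(\angle v-\angle u)^2.$$
The binomial Chernoff bound, applied to both tails of each $E_j$, now gives (12).

By the multiplicative Chernoff bound, (a) fails with probability at most $SAe^{-\iota}\le\delta/12$.

When $n_{sa}p_0\ge\iota$, a given state in $\operatorname{supp}P_{sa}$ is unobserved with probability at most $e^{-\iota}$. So (b) fails with probability at most $S^2Ae^{-\iota}\le\delta/12$.

For (c), fix an order and condition on the counts. The variables $Z_{sa}$ are independent, and (12) gives $\mathbb Ee^{Z_{sa}/2}\le1+1/(SA)$. By Markov's inequality,
$$\mathbb P\Big(\sum_{s,a}Z_{sa}>2S\iota\Big)\le e^{1-S\iota}.$$
There are at most $S^S$ orders, and $e\,(Se^{-\iota})^S\le\delta/3$. ∎

**Lemma 4 (rearrangement).** *Let $D(q',p')\le b$. There is a nondecreasing, concave, piecewise linear $\Psi:[0,1]\to[0,1]$ with $\Psi(u)\ge u$ such that:*

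*(a) $q'(E)\le\Psi(p'(E))$ for every $E$.*

*(b) For any distribution $p$ on any finite ordered set, the distribution $q$ defined by $q(E_j)=\Psi(p(E_j))$ for $j\ge1$ satisfies $D(q,p)\le b$.*

*For TV one can take $\Psi(u)=\min\{1,u+b\}$. For an $f$-divergence one can take $\Psi(0)=0$.*

*Proof.* For TV, (a) is immediate. In (b), only the first state gains mass, and it gains at most $b$.

For an $f$-divergence, let $\ell$ be the nonincreasing step function on $[0,1]$ whose law is that of $q'/p'$ under $p'$. Put $\Psi(u)=\int_0^u\ell$. Among sets of measure $u$, the interval $[0,u]$ maximizes the integral of $\ell$, which proves (a).

In (b), when $p(s_j)>0$, the ratio $q(s_j)/p(s_j)$ is the average of $\ell$ over $[p(E_{j-1}),p(E_j)]$. When $p(s_j)=0$, we have $q(s_j)=0$. Jensen's inequality gives $D(q,p)\le\int_0^1f(\ell)=D(q',p')$. ∎

**Lemma 5 (the pessimistic backup).** *Fix $(s,a)$, $b$, $y$ and $V$, and let*
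$$\Phi(E)=g_{\theta_{sa}(y)}(\hat P_{sa}(E))\,\mathbf 1\{E\cap T_{sa}\ne\emptyset\}.$$
*Define $\check p$ by $\check p(E_j)=\Phi(E_j)$ along the order of $V$. Then*
$$\tilde\sigma_{sa}^{b,y}(V)=\min_{q\in U(\check p,b)}qV.$$
*If $\zeta_{sa}(V)\le\theta_{sa}(y)$ and $\operatorname{supp}P_{sa}\subseteq T_{sa}$, this value is at most $\min_{q\in U(P_{sa},b)}qV$.*

*Proof.* If $\theta\ge\arcsin1$, then $g_\theta\equiv1$. Otherwise
$$g_\theta(u)=u\cos^2\theta+(1-u)\sin^2\theta+\sin(2\theta)\sqrt{u(1-u)}$$
for $u\le\cos^2\theta$, and $g_\theta(u)=1$ beyond that point. In both cases $g_\theta$ is nonnegative, nondecreasing and concave.

Since $\operatorname{supp}\hat P_{sa}\subseteq T_{sa}$, adding a state outside $T_{sa}$ to a set leaves $\Phi$ unchanged. Adding a state in $T_{sa}$ increases $\Phi$ by a nonnegative amount that can only shrink as the set grows. Hence $\check p\in\Delta(T_{sa})$, and for every $E$,
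$$\check p(E)=\sum_{s_j\in E}\big[\Phi(E_j)-\Phi(E_{j-1})\big]\le\sum_{s_j\in E}\big[\Phi(E\cap E_j)-\Phi(E\cap E_{j-1})\big]=\Phi(E).$$
Thus $\check p\in\mathcal C_{sa}(y)$.

Now let $p'$ be any distribution with $p'(E_j)\le\check p(E_j)$ for all $j$, and let $q'\in U(p',b)$. Lemma 4 gives $q\in U(\check p,b)$ with
$$q(E_j)=\Psi(\check p(E_j))\ge\Psi(p'(E_j))\ge q'(E_j).$$
By (6), $qV\le q'V$. This applies to every $p'\in\mathcal C_{sa}(y)$, which proves the formula. Under the two additional hypotheses it also applies to $p'=P_{sa}$, which proves the last statement. ∎
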